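# A SHORT PROOF OF THE CENTRAL LIMIT TYPE THEOREM FOR A WEIGHTED BRANCHING PARTICLE FILTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crisan and Xiong approximated the unnormalized filter $V$ by a system $V^n$ of weighted particles branching at the times $jn^{-2\alpha}$, $0<\alpha<1$. They showed that $n^{(1-\alpha)/2}(V^n-V)$ converges in law to the unique solution of a linear stochastic evolution equation. We deduce this theorem from one energy inequality and the finite-dimensional martingale central limit theorem. No dual equation, local time or compactness argument for the error processes is needed. The coefficients are bounded and sufficiently smooth, and may be degenerate. Under the original assumption on the initial particles, convergence holds in a negative Sobolev space. With an exponential moment condition added, it holds in the original space of modified Schwartz distributions. Without some moment condition, the error need not belong to that space.

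*2020 Mathematics Subject Classification.* Primary: 60H15; Secondary: 60F17, 60K35, 93E11.

*Key words and phrases.* Nonlinear filtering, Zakai equation, branching particle system, energy inequality.

## 1. Introduction

A particle filter replaces the conditional law of a signal by a cloud of weighted particles. Branching keeps the weights from degenerating, but brings in noise of its own. Crisan and Xiong [6] showed that, when branching is frequent, this noise determines the asymptotic error. The purpose of this note is to give a simpler proof of their result. We begin with the model.

Let $H$ be a separable Hilbert space. We work under the reference probability $P$, under which the observation $Y$ is an $H$-cylindrical Brownian motion. The signal takes values in $\mathbb R^d$, has initial law $\pi_0$, and satisfies

$$dX_t=\sigma(X_t)\,dB_t+(b-\langle c,h\rangle_H)(X_t)\,dt+c(X_t)\,dY_t. \tag{1.1}$$

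Here $B$ is a $d$-dimensional Brownian motion, and $X_0$, $B$, $Y$ are independent. The maps $\sigma,b,c,h$ are Lipschitz, with values in $\mathbb R^{d\times d}$, $\mathbb R^d$, $\mathbb R^d\otimes H$ and $H$. With $dM_t=M_th(X_t)\,dY_t$ and $M_0=1$, the unnormalized filter and the optimal filter are

$$\langle V_t,f\rangle=\mathbb E\big(M_tf(X_t)\mid Y_s,\ s\le t\big),\qquad \pi_t=V_t/\langle V_t,1\rangle .$$

We also write $\pi_tf$ for $\langle\pi_t,f\rangle$. Put

$$a=\sigma\sigma^*+cc^*,\qquad Lf=\tfrac12\sum_{i,j}a_{ij}\partial_i\partial_jf+b\cdot\nabla f,\qquad Gf=c\cdot\nabla f+hf .$$

For bounded coefficients, $V$ satisfies the classical Zakai equation

$$\langle V_t,f\rangle=\langle \pi_0,f\rangle+\int_0^t\langle V_s,Lf\rangle\,ds+\int_0^t\langle V_s,Gf\rangle\,dY_s,\qquad f\in C_b^2. \tag{1.2}$$

We turn to the particles. Fix $0<\alpha<1$, and set $\delta=n^{-2\alpha}$, $t_j=j\delta$, $n_0=n$ and $\eta_0=1$. On $[t_j,t_{j+1})$ there are $n_j$ particles $X^i$. Each follows (1.1) with its own Brownian motion $B^i$ and carries the weight

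$$M^i_t=\exp\Big(\int_{t_j}^th(X^i_s)\,dY_s-\frac12\int_{t_j}^t|h(X^i_s)|_H^2\,ds\Big).$$

Suppressing $j$, write $M^i=M^i_{t_{j+1}}$ and $\bar M=n_j^{-1}\sum_iM^i$. At time $t_{j+1}$, particle $i$ is replaced by $\xi^i$ particles at the same place. Given the past, the $\xi^i$ are independent, and $\xi^i$ is obtained by rounding $M^i/\bar M$ up or down at random, without bias. Its conditional variance is therefore

$$\gamma^i=\gamma(M^i/\bar M),\qquad \gamma(y)=\{y\}(1-\{y\}),$$

where $\{y\}$ is the fractional part. Since some $M^i$ is at least $\bar M$, the system never dies out. The initial positions, the $B^i$ and the random numbers used for rounding are independent of one another and of $(X,Y)$. The initial positions need not be independent among themselves. Set $\eta_{j+1}=\eta_j\bar M$ and

$$V^n_t=\frac{\eta_j}{n}\sum_{i=1}^{n_j}M^i_t\,\delta_{X^i_t}\quad(t_j\le t<t_{j+1}),\qquad \pi^n_t=\frac{V^n_t}{\langle V^n_t,1\rangle},\qquad U^n=n^{\frac{1-\alpha}2}(V^n-V).$$

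The main theorem of [6], Theorem 4.3 there, says that $U^n$ converges in law to the unique solution of the Zakai equation forced by a conditionally Gaussian noise. Its proof bounds the error through a backward SPDE, and computes the branching variance with local times, following Crisan [4]. It then obtains tightness from Mitoma's theorem, identifies the limit points, and refers to Kurtz and Xiong [12] for uniqueness. Related theorems were later obtained in [16] and [5]. The scheme of tightness, identification and uniqueness is also followed in [5] and in recent work on common noise such as [14]. For mean field diffusions, a different, quantitative approach is given in [3].

We use instead the fact that $U^n$ depends *linearly* on the noise that drives it. An energy inequality lets us replace that noise, with a small error, by finitely many impulses. The response to these impulses is a finite linear combination of unnormalized filters that do not depend on $n$. Only the scalar coefficients have to converge. The same inequality gives the law of large numbers, and existence and uniqueness for the limit equation. Local times are replaced by the elementary bound $\big|\gamma(y)-|y-1|\big|\le(y-1)^2$.

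The smoothness assumption (BD) below is that of [6]. Under the initial condition (I) of [6], we obtain convergence in a negative Sobolev space. For the space $\Phi_{-\kappa}$ used in [6] we add an exponential moment condition. None is stated there, but Remark 4.4 shows that some moment condition is needed for the assertion to make sense. The mean square bounds of [6] and its results on unweighted filters are neither used nor reproved.

Several ingredients are borrowed. For the use of weighted Sobolev spaces in fluctuation problems, see Fernandez and Méléard [8]. Lemma 2.1 is a version of the Krylov–Rozovskii estimate for degenerate equations (see [15], and [10] for similar integrations by parts); we prove it in full. Conditioning to handle a random limiting variance goes back to Eagleson [7]. The superposition of impulses is Duhamel's principle.

Section 2 contains the energy estimate. In Section 3 we show that $V^n\to V$ and find the limit of the branching variance. Section 4 proves the central limit theorem and transfers it to $\pi^n$.

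The horizon $T$ is arbitrary. The letter $K$ stands for constants that may depend on $T$ but not on $n$.

## 2. Preliminary results

Fix an integer $m\ge[d/2]+3$; the value used in [6] is $[d/2]+3$. We assume throughout:

**(BD)** $a,b,c,h\in C_b^{m+2}$, the derivatives of $c$ and $h$ being bounded in Hilbert norm.

A *weight* is a smooth function $w\ge1$ with $|\partial^\beta w|\le K_\beta w$ for every multi-index $\beta$. Fix one; the choice $w=1$ is allowed. For $k\ge1$, let $E_k$ and its dual $E_{-k}$ be the completions of $C_c^\infty(\mathbb R^d)$ in the Hilbert norms

$$\|f\|_k=\|(1-\Delta)^{k/2}(f/w)\|_{L^2},\qquad \|u\|_{-k}=\|(1-\Delta)^{-k/2}(wu)\|_{L^2}.$$

The Fourier transform shows that $|(u,u')_{-k}|\le\|u\|_{-k+1}\|u'\|_{-k-1}$ for $k\ge2$, and we extend the inner product accordingly. Since $m-2>d/2$, it also gives a constant $K_0$ with

$$\|\delta_x\|_{-m}^2=K_0w(x)^2,\qquad \|\delta_x\|_{-m+2}+\|\nabla\delta_x\|_{-m}\le Kw(x). \tag{2.1}$$

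Let $G_l=c_l\cdot\nabla+h_l$ be the components of $G$ in an orthonormal basis of $H$. Squared norms and inner products of $H$-valued objects are summed over $l$. By Leibniz' rule and duality,

$$\|L^*u\|_{-k-2}+\|G^*u\|_{-k-1}\le K\|u\|_{-k},\qquad 1\le k\le m+1. \tag{2.2}$$

**Lemma 2.1.** *For $k\in\{m,m+1\}$ and $u\in E_{-k+1}$,*

$$2(u,L^*u)_{-k}+\|G^*u\|_{-k}^2\le K\|u\|_{-k}^2 .$$

*Proof.* Replacing $L,G$ by $w^{-1}Lw$, $w^{-1}Gw$ changes only the lower order coefficients, which stay in $C_b^{m+2}$. So we may take $w=1$, allowing $L$ a term of order zero. We may also keep only finitely many $l$, since the constants below depend only on the bounds for the coefficients.

By density, assume $u=(1-\Delta)^kv$ with $v\in C_c^\infty$. Then $\|u\|_{-k}=\|v\|_k$, $(u,L^*u)_{-k}=(v,Lv)_k$, and

$$\langle u,f\rangle=(v,f)_k=\sum_{|\beta|\le k}\lambda_\beta\int\partial^\beta v\,\partial^\beta f$$

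with constants $\lambda_\beta>0$. We first note that

$$\Big|\int\theta\,\partial^\beta v\,\partial^{\beta'}v\Big|\le K\|\theta\|_{C_b^1}\|v\|_k^2\qquad(|\beta|\le k+1,\ |\beta'|\le k). \tag{2.3}$$

If $|\beta|+|\beta'|\le2k$, at most one integration by parts is needed. Otherwise, exchange the two groups of derivatives by $2k+1$ integrations by parts, in alternating directions. The integral turns into its negative, plus terms containing a first derivative of $\theta$ and two derivatives of $v$ of order $k$. This proves (2.3).

For $|\beta|\le k$, Leibniz' rule gives

$$\partial^\beta G_l=c_l\cdot\nabla\partial^\beta+R_{\beta l},\qquad \partial^\beta L=\tfrac12\operatorname{div}(a\nabla\partial^\beta\,\cdot\,)+R'_\beta .$$

The operators $(R_{\beta l})_l$ and $R'_\beta$ have orders at most $k$ and $k+1$, and coefficients in $C_b^1$. Apply (2.3) to the terms containing them, always taking the sum over $l$ inside $\theta$. Since $a\ge\sum_lc_lc_l^*$, the remaining terms have a nonpositive sum. Hence

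$$2(v,Lv)_k+\|Gv\|_k^2\le K\|v\|_k^2. \tag{2.4}$$

It remains to compare $G^*u$ with $Gv$. For $g=(g_l)$ with $g_l\in E_{k+1}$, put $Q(g)=(Gv,g)_k+\sum_l(v,G_lg_l)_k$. One integration by parts gives

$$Q(g)=\sum_{\beta,l}\lambda_\beta\int\Big(R_{\beta l}v\;\partial^\beta g_l+\partial^\beta v\;R_{\beta l}g_l-(\operatorname{div}c_l)\,\partial^\beta v\,\partial^\beta g_l\Big).$$

Thus $|Q(g)|\le K\|v\|_k\|g\|_k$. Moreover $|Q(Gv)|\le K\|v\|_k^2$ by (2.3), because $c,h\in C_b^{k+1}$. Completing the square,

$$\begin{aligned}\|G^*u\|_{-k}^2&=\sup_g\Big(2\sum_l(v,G_lg_l)_k-\|g\|_k^2\Big)\\&=\|Gv\|_k^2-2Q(Gv)+\sup_g\Big(2Q(g+Gv)-\|g+Gv\|_k^2\Big)\le\|Gv\|_k^2+K\|v\|_k^2 .\end{aligned}$$

Together with (2.4), this proves the lemma. $\square$

Call $u$ a *solution with input $z$* if it is progressively measurable, has paths in $L^2_{\rm loc}(\mathbb R_+;E_{-m})$, and satisfies

$$\langle u_t,f\rangle=\langle z_t,f\rangle+\int_0^t\langle u_s,Lf\rangle\,ds+\int_0^t\langle u_s,Gf\rangle\,dY_s,\qquad f\in C_c^\infty. \tag{2.5}$$

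The filtration $(\mathcal F_t)$ may be any one for which $Y$ is a cylindrical Brownian motion. For a Hilbert-valued martingale $N$, we write $\langle N\rangle$ for the predictable compensator of $\|N-N_0\|^2$. We need two standard facts.

*Itô's formula for the squared norm* [9]. Let $v_t=\int_0^tF_s\,ds+N_t$, where $v$ and $F$ are progressively measurable with paths in $L^2_{\rm loc}(E_{-k+1})$ and $L^2_{\rm loc}(E_{-k-1})$, and $N$ is a càdlàg locally square integrable martingale in $E_{-k}$. Then $v$ is càdlàg in $E_{-k}$, and $\|v_t\|_{-k}^2-2\int_0^t(v_s,F_s)_{-k}\,ds-\langle N\rangle_t$ is a local martingale.

*Lenglart's inequality* [13]. Let $\xi\ge0$ be càdlàg and adapted. Suppose it is bounded above by the sum of a predictable increasing process $C\ge0$ and a local martingale starting at $0$. Then $P(\sup_{t\le T}\xi_t>\varepsilon,\ C_T<\lambda)\le\lambda/\varepsilon$.

**Lemma 2.2.** *Let $k\in\{m,m+1\}$, and let $u$ be a solution with input $N+D$ and paths in $L^2_{\rm loc}(E_{-k+1})$. Suppose that $N$ is a càdlàg locally square integrable martingale in $E_{-k}$, orthogonal to $Y$, and that $D$ is adapted and càdlàg in $E_{-k+2}$. Put*

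$$\Theta=\|N_0\|_{-k}^2+\langle N\rangle_T+\sup_{t\le T}\|D_t\|_{-k+2}^2 .$$

*Then $u-N-D$ is continuous in $E_{-k}$, and for all $\varepsilon,\lambda>0$,*

$$P\Big(\sup_{t\le T}\|u_t\|_{-k}^2>\varepsilon\Big)\le\frac{K\lambda}{\varepsilon}+P(\Theta\ge\lambda). \tag{2.6}$$

*In particular, (2.5) has at most one solution for any input.*

*Proof.* Apply Itô's formula to $v=u-D$, whose martingale part is $N+\int G^*u\,dY$. The process $v-N$ is càdlàg in $E_{-k}$, and by (2.5) it has no jumps. By (2.2),

$$|(v,L^*D)_{-k}|+\|G^*v\|_{-k-1}\|G^*D\|_{-k+1}\le K\|v\|_{-k}\|D\|_{-k+2}.$$

Expanding $u=v+D$ and using Lemma 2.1, we get

$$2(v,L^*u)_{-k}+\|G^*u\|_{-k}^2\le K\big(\|v\|_{-k}^2+\|D\|_{-k+2}^2\big).$$

Since $N$ is orthogonal to $Y$, it follows that

$$e^{-Kt}\|v_t\|_{-k}^2\le\|N_0\|_{-k}^2+\langle N\rangle_t+K\int_0^t\|D_s\|_{-k+2}^2\,ds+\text{a local martingale starting at }0.$$

We may assume $\lambda\le\varepsilon/4$. On $\{\Theta<\lambda\}$, the inequality $\|u_t\|_{-k}^2>\varepsilon$ then forces $\|v_t\|_{-k}^2>\varepsilon/4$. Lenglart's inequality gives (2.6).

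For uniqueness, apply (2.6) to the difference of two solutions, with $k=m+1$ and $\Theta=0$. $\square$

From Section 3 on, we assume the following about the initial particles.

**(I$_w$)** $\|U^n_0\|_{-m}\to0$ in probability, and $\displaystyle\lim_{R\to\infty}\sup_n\mathbb E\langle V^n_0+\pi_0,\,w^21_{\{|x|>R\}}\rangle=0$.

The condition used in [6] is

**(I)** $\mathbb E\langle V^n_0-\pi_0,f\rangle^2\le Kn^{-1}\|f\|_\infty^2$ for all $f\in C_b$.

**Lemma 2.3.** *Condition (I$_w$) holds in each of the following cases:*

*(a) (I) holds and $\sup_n\mathbb E\langle V^n_0,w^p\rangle<\infty$ for some $p>\max(2,1/\alpha)$. For $w=1$, this is just (I).*

*(b) The initial positions are independent with law $\pi_0$, and $\langle\pi_0,w^2\rangle<\infty$.*

*Proof.* (a) By (I), $\mathbb EV^n_0\to\pi_0$ weakly. These measures are therefore tight, and $\langle\pi_0,w^p\rangle<\infty$. Hölder's inequality gives the second half of (I$_w$).

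Up to a constant, $\|u\|_{-m}$ is the $L^2$ norm of $y\mapsto\int w(x)e^{iy\cdot x}u(dx)$ for the finite measure $(1+|y|^2)^{-m}dy$. Split $w$ into $w\wedge\lambda$ and $(w-\lambda)^+\le\lambda^{1-p}w^p$, and use (I) on the first part. This yields

$$\mathbb E\|U^n_0\|_{-m}\le Kn^{\frac{1-\alpha}2}\big(\lambda n^{-1/2}+\lambda^{1-p}\big),$$

which tends to $0$ for $\lambda=n^{1/(2p)}$.

(b) Here $\mathbb EV_0^n=\pi_0$, and $\mathbb E\|U^n_0\|_{-m}^2\le K_0n^{-\alpha}\langle\pi_0,w^2\rangle$ by (2.1). $\square$

## 3. Convergence of $V^n$

Between branching times, Itô's formula gives, for $f\in C_b^2$,

$$d\big(M^i_tf(X^i_t)\big)=M^i_t\big(Lf(X^i_t)\,dt+Gf(X^i_t)\,dY_t+(\sigma^*\nabla f)(X^i_t)\cdot dB^i_t\big).$$

Sum over the particles, add the jumps, and subtract (1.2). We find that $U^n$ satisfies (2.5), for all $f\in C_b^2$, with input $U^n_0+J^n+Z^n$, where

$$\begin{aligned}\langle J^n_t,f\rangle&=n^{-\frac{1+\alpha}2}\sum_j\eta_j\sum_i\int_{t_j\wedge t}^{t_{j+1}\wedge t}M^i_s\,(\sigma^*\nabla f)(X^i_s)\cdot dB^i_s,\\ Z^n_t&=n^{-\frac{1+\alpha}2}\sum_{t_{j+1}\le t}\eta_{j+1}\sum_i\Big(\xi^i-\frac{M^i}{\bar M}\Big)\delta_{X^i_{t_{j+1}}}.\end{aligned}$$

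By (2.1), these are locally square integrable martingales in $E_{-m}$. They are orthogonal to each other and to $Y$. The predictable quadratic variation of $\langle Z^n,f\rangle$ is $\langle A^n,f^2\rangle$, where

$$A^n_t=\frac{\sqrt\delta}{n}\sum_{t_{j+1}\le t}\eta_j^2\sum_i\bar M^2\gamma^i\,\delta_{X^i_{t_{j+1}}}.$$

In particular, $\langle Z^n\rangle_t=K_0\langle A^n_t,w^2\rangle$. We shall show that $A^n_t$ converges to the measure $A_t=\int_0^t\rho_s\,ds$, where

$$\rho_s(dx)=\sqrt{2/\pi}\;\langle V_s,1\rangle\,|h(x)-\pi_sh|_H\,V_s(dx).$$

First we control the mass at infinity. For $R\ge1$, let $\theta_R(x)=(1+|x|^2)/(R+|x|^2)$.

**Lemma 3.1.** *The variables $\max_{t_j\le T}\eta_j$ and $\sup_{t\le T}\langle V^n_t+V_t,w^2\rangle$ are bounded in probability. As $R\to\infty$, $\sup_{t\le T}\langle V^n_t+V_t,w^2\theta_R\rangle\to0$ in probability, uniformly in $n$.*

*Proof.* The sequence $(\eta_j)$ is a positive martingale with mean one, which gives the first claim.

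Let $g=w^2\theta_R/(1+\varepsilon w^2\theta_R)$. The first and second derivatives of $g$ are bounded by $Kg$, uniformly in $R\ge1$ and $\varepsilon>0$. So $g\in C_b^2$ and $Lg\le Kg$. Hence $e^{-Kt}\langle V^n_t+V_t,g\rangle$ is a nonnegative supermartingale. Apply the maximal inequality and let $\varepsilon\downarrow0$:

$$P\Big(\sup_{t\le T}\langle V^n_t+V_t,w^2\theta_R\rangle>\lambda\Big)\le\frac{e^{KT}}\lambda\,\sup_n\mathbb E\langle V^n_0+\pi_0,w^2\theta_R\rangle .$$

We have $\theta_R\le\theta_1=1$, and $\theta_R\to0$ locally uniformly. By (I$_w$), the last supremum is finite and tends to $0$ as $R\to\infty$. $\square$

Let $\mathcal C$ be the set of locally Lipschitz functions $g$ with $|g|+|\nabla g|\le w^2$ almost everywhere. Put $\|\mu\|_{\mathcal C}=\sup_{g\in\mathcal C}|\langle\mu,g\rangle|$. The function $w^2$ and all functions in $C_c^\infty$ are multiples of elements of $\mathcal C$.

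**Lemma 3.2.** *In probability, $\langle J^n\rangle_T\to0$, $\max_{t_j\le T}|n_j/n-1|\to0$, and, for $g\in\mathcal C$,*

$$\langle A^n_T,g\rangle-\sqrt{2/\pi}\;\delta\sum_{t_{j+1}\le T}\eta_j\big\langle V^n_{t_j},|h-\pi^n_{t_j}h|_H\,g\big\rangle\to0. \tag{3.1}$$

*Proof.* Fix a step $[t_j,t_{j+1}]$. Put $x_i=X^i_{t_j}$, $\bar h=\pi^n_{t_j}h$ and $\Delta Y=Y_{t_{j+1}}-Y_{t_j}$. Write $O(\varepsilon)$ for a variable whose conditional $L^p$ norm given $\mathcal F_{t_j}$ is at most $K_p\varepsilon$ for every $p<\infty$, with $K_p$ deterministic and independent of $n,i,j$. Such bounds can be multiplied (Hölder) and averaged over $i$ (Minkowski).

The coefficients are bounded. Hence, throughout the step, $X^i_s-x_i$ and $M^i_s-1$ are $O(\sqrt\delta)$, and $e^{K|X^i_s-x_i|}=O(1)$. Since $\log w$ is Lipschitz,

$$w(X^i_s)=w(x_i)\,O(1),\qquad g(X^i_s)=g(x_i)+w(x_i)^2\,O(\sqrt\delta).$$

The Burkholder–Davis–Gundy inequality, applied to $\int(M^i_sh(X^i_s)-h(x_i))\,dY_s$, gives

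$$M^i=1+h(x_i)\Delta Y+O(\delta),\qquad\bar M=1+\bar h\,\Delta Y+O(\delta).$$

For $0\le y\le2$ we have $\gamma(y)=|y-1|-(y-1)^2$. For $y>2$ we have $0\le\gamma(y)\le|y-1|\le(y-1)^2$. So $\big|\gamma(y)-|y-1|\big|\le(y-1)^2$ for all $y\ge0$. Take $y=M^i/\bar M$ and multiply by $\bar M^2$. The error is at most $(M^i-\bar M)^2=O(\delta)$, and so

$$\bar M^2\gamma^i=\bar M\,|M^i-\bar M|+O(\delta)=\big|(h(x_i)-\bar h)\Delta Y\big|+O(\delta). \tag{3.2}$$

Let $\Lambda_j=\eta_j\langle V^n_{t_j},w^2\rangle$. The increment of $\langle A^n,g\rangle$ over the step is therefore

$$\sqrt\delta\,\eta_j\big\langle V^n_{t_j},|(h-\bar h)\Delta Y|\,g\big\rangle+\Lambda_j\,O(\delta^{3/2}). \tag{3.3}$$

By (2.1), the increment of $\langle J^n\rangle$ is $\Lambda_jO(\delta^{3/2})$.

By Lemma 3.1, it suffices to treat these increments after multiplying them by $1_{\{\Lambda_j\le R\}}$, with $R$ fixed. The terms of order $\delta^{3/2}$ then have a sum of order $\sqrt\delta$ in $L^1$. The first term of (3.3) is $O(\delta)$. Its conditional mean is the $j$th term subtracted in (3.1), because $\mathbb E|y\,\Delta Y|=\sqrt{2\delta/\pi}\,|y|_H$ for $y\in H$. After centering, these terms are orthogonal, so their sum is of order $\sqrt\delta$ in $L^2$. This proves (3.1) and $\langle J^n\rangle_T\to0$.

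Finally, $\gamma^i=\bar M^2\gamma^i+(1-\bar M^2)\gamma^i=O(\sqrt\delta)$ by (3.2). The sequence $(n_j)$ is a martingale with $\mathbb E(n_{j+1}-n_j)^2=\mathbb E\sum_i\gamma^i\le Kn\sqrt\delta$. Doob's inequality gives $\mathbb E\max_{t_j\le T}|n_j/n-1|^2\le Kn^{\alpha-1}$. $\square$

**Theorem 3.3.** *Under (BD) and (I$_w$), we have $\sup_{t\le T}\|V^n_t-V_t\|_{\mathcal C}\to0$ and $\langle A^n_T,g\rangle\to\langle A_T,g\rangle$ in probability, for every $T$ and every $g\in\mathcal C$.*

*Proof.* By (2.1) and Lemma 3.1, the paths of $U^n$ are locally bounded in $E_{-m+1}$. By (3.1) and Lemma 3.1, $\langle Z^n\rangle_T$ is bounded in probability. Apply Lemma 2.2 with $k=m$, $N=U^n_0+J^n+Z^n$ and $D=0$. It shows that $\sup_{t\le T}\|U^n_t\|_{-m}$ is bounded in probability. Thus $\sup_{t\le T}|\langle V^n_t-V_t,f\rangle|\to0$ in probability for $f\in C_c^\infty$.

We have $\theta_R\ge1/R$ everywhere, and $\theta_R\ge1/2$ outside the ball $|x|^2\le R$. Multiply the elements of $\mathcal C$ by a cutoff equal to $1$ on this ball, and use the Arzelà–Ascoli theorem. This gives a finite set $F_R\subset C_c^\infty$ such that each $g\in\mathcal C$ satisfies $|g-f|\le3w^2\theta_R$ for some $f\in F_R$. For positive measures, therefore,

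$$\|\mu-\mu'\|_{\mathcal C}\le\max_{f\in F_R}|\langle\mu-\mu',f\rangle|+3\langle\mu+\mu',w^2\theta_R\rangle .$$

With Lemma 3.1, this proves the first assertion. It also shows that $V$ is almost surely continuous for $\|\cdot\|_{\mathcal C}$.

For the second assertion, put

$$\Psi(\mu)=\big\langle\mu,\ \big|\langle\mu,1\rangle h-\langle\mu,h\rangle\big|_H\,g\big\rangle .$$

For $(s,y)$ in a bounded subset of $\mathbb R\times H$, the functions $1$, $\langle h,y\rangle_H$ and $|sh-y|_H\,g$ lie in a fixed multiple of $\mathcal C$. Hence $\Psi$ is Lipschitz on $\|\cdot\|_{\mathcal C}$-bounded sets of positive measures. Since $\langle V^n_{t_j},1\rangle=\eta_jn_j/n$, the quantity subtracted in (3.1) is

$$\sqrt{2/\pi}\;\delta\sum_{t_{j+1}\le T}\frac n{n_j}\Psi(V^n_{t_j}).$$

It converges in probability to $\sqrt{2/\pi}\int_0^T\Psi(V_s)\,ds=\langle A_T,g\rangle$. $\square$

## 4. A central limit type theorem

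We first describe the limiting noise. When $V_s$ has a density $V(s,x)$, take a space-time white noise $\mathcal W$ independent of everything introduced so far. As in [6], set

$$\langle Z_t,f\rangle=\sqrt[4]{\frac2\pi}\int_0^t\!\!\int_{\mathbb R^d}\sqrt{|h(x)-\pi_sh|_H\,V(s,x)\,\langle V_s,1\rangle}\;f(x)\,\mathcal W(ds\,dx). \tag{4.1}$$

A density is not essential. The form $\langle\rho_s,fg\rangle$ defines a nonnegative operator $\Sigma_s$ on $E_m$, with locally bounded trace $K_0\langle\rho_s,w^2\rangle$. So we can always set $\langle Z_t,f\rangle=\int_0^t(\Sigma_s^{1/2}f,d\mathcal W'_s)_m$, with $\mathcal W'$ an independent cylindrical Brownian motion on $E_m$.

Enlarge the filtration by the new noise. In either construction, $Z$ is a continuous local martingale in $E_{-m}$, orthogonal to $Y$, and $\langle Z,f\rangle$ has quadratic variation $\langle A,f^2\rangle$. Given $Y$, it is a centered Gaussian process with independent increments, and $\langle Z_t,f\rangle$ has variance $\langle A_t,f^2\rangle$. We use only these properties.

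Write $\xi_n\Rightarrow_Y\xi$ if $(\Upsilon,\xi_n)$ converges in law to $(\Upsilon,\xi)$ for every $Y$-measurable random element $\Upsilon$ of a Polish space.

We use the martingale central limit theorem in the following form [11, Theorem VIII.3.33]. Consider square integrable martingale differences in $\mathbb R^r$, placed at the times $t_j$. Suppose that, for each $t$, the sum of their conditional covariances up to time $t$ tends in probability to $C_t$, where $C$ is continuous and deterministic. Suppose also that the sum of their conditional fourth moments tends to $0$ in probability. Then the partial sums converge in law, in $D_{\mathbb R^r}[0,\infty)$, to the centered Gaussian process with independent increments and covariance $C$.

**Lemma 4.1.** *For $f_1,\dots,f_r\in C_c^\infty$, we have $(\langle Z^n,f_p\rangle)_{p\le r}\Rightarrow_Y(\langle Z,f_p\rangle)_{p\le r}$ in $D_{\mathbb R^r}[0,\infty)$.*

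*Proof.* The random numbers used for rounding are independent of $Y$. So the jumps of $Z^n$ remain martingale differences, with the same conditional moments, when the whole path of $Y$ is added to the filtration. Their conditional covariances add up to $\langle A^n_t,f_pf_{p'}\rangle$, which tends to $\langle A_t,f_pf_{p'}\rangle$ by Theorem 3.3.

Fix $f=f_p$, and let $v_j$ be the jump of $\langle A^n,f^2\rangle$ at $t_j$. These increasing processes have a continuous limit, so $\max_{t_j\le t}v_j\to0$ in probability. The jump of $\langle Z^n,f\rangle$ at $t_j$ is a sum of conditionally independent centered variables, each bounded by $n^{-(1+\alpha)/2}\eta_j\|f\|_\infty$. The sum of the conditional fourth moments is therefore at most

$$\max_{t_j\le t}\big(3v_j+n^{-1-\alpha}\eta_j^2\|f\|_\infty^2\big)\,\langle A^n_t,f^2\rangle,$$

which tends to $0$ in probability.

Every subsequence has a further subsequence along which these limits hold almost surely for rational $t$. By monotonicity and polarization, they then hold for all $t$. Along it, the theorem just quoted applies under $P(\cdot\mid Y)$ for almost every $Y$, since $A$ is then deterministic. The conditional laws thus converge almost surely, and integrating over $Y$ proves the lemma. $\square$

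We can now prove the main result.

**Theorem 4.2.** *Assume (BD) and (I$_w$), and let $0<\alpha<1$. The equation*

$$\langle U_t,f\rangle=\int_0^t\langle U_s,Lf\rangle\,ds+\int_0^t\langle U_s,c\cdot\nabla f+hf\rangle\,dY_s+\langle Z_t,f\rangle,\qquad f\in C_c^\infty, \tag{4.2}$$

*has a unique solution in the sense of (2.5). This solution is continuous in $E_{-m}$ and is a measurable function of $(Y,Z)$. Moreover,*

$$U^n\Rightarrow_YU\quad\text{in }D_{E_{-m}}[0,\infty).$$

*In particular, for $w=1$ these conclusions hold under (BD) and (I).*

*Proof.* Uniqueness is part of Lemma 2.2. Below, that lemma is always used with $k=m$.

*Step 1: impulses.* Choose an orthonormal basis $(e_p)$ of $E_m$ in $C_c^\infty$. The dual orthonormal basis of $E_{-m}$ consists of the functions $\phi_p=w^{-1}(1-\Delta)^m(e_p/w)\in C_c^\infty$. Let $\Pi_rz=\sum_{p\le r}\langle z,e_p\rangle\phi_p$.

Start the unnormalized filter at time $s$ from each of the measures $\phi_p^+dx$ and $\phi_p^-dx$. Let $S^{s,p}$ be the difference, set equal to $0$ before time $s$. It is a function of $Y$ alone, and by (1.2) it is the solution with input $\phi_p1_{[s,\infty)}$. Its paths are locally bounded in $E_{-m+1}$, by (2.1) and the supermartingale bound of Lemma 3.1. By Lemma 2.2, they are continuous in $E_{-m}$ on $[s,\infty)$.

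Let $q_r$ be positive integers, to be chosen shortly. For a path $z$ with $z_0=0$, define

$$D^r_t(z)=\Pi_r\big(z_t-z_{[q_rt]/q_r}\big),\qquad \Gamma^r(z)=\sum_{p\le r}\sum_{i\ge1}\big\langle z_{i/q_r}-z_{(i-1)/q_r},e_p\big\rangle\,S^{i/q_r,\,p}.$$

The last sum is finite on bounded time intervals. If $z$ is adapted, each coefficient is known when the corresponding filter starts. By linearity, $\Gamma^r(z)$ is then the solution with input $\Pi_rz-D^r(z)$.

The process $\Pi_rZ$ is continuous in a finite-dimensional subspace of $C_c^\infty$. So we can choose $q_r$ with $P(\sup_{t\le r}\|D^r_t(Z)\|_{-m+2}>1/r)\le1/r$. Also,

$$g_r(x):=\sum_{p>r}e_p(x)^2=K_0w(x)^2-\sum_{p\le r}e_p(x)^2$$

is a multiple of an element of $\mathcal C$, and decreases to $0$ as $r\to\infty$. By dominated convergence,

$$\Theta_r:=\langle A_T,g_r\rangle+\sup_{t\le T}\|D^r_t(Z)\|_{-m+2}^2\longrightarrow0\quad\text{in probability.}$$

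*Step 2: existence.* For $r'>r$, the process $\Gamma^{r'}(Z)-\Gamma^r(Z)$ has input $N+D$, with $N=(\Pi_{r'}-\Pi_r)Z$ and $D=D^r(Z)-D^{r'}(Z)$. For this input, $\Theta\le2\Theta_r+2\Theta_{r'}$. By (2.6), the sequence $\Gamma^r(Z)$ is Cauchy, so there is a process $U$ with

$$\sup_{t\le T}\|\Gamma^r_t(Z)-U_t\|_{-m}\to0\quad\text{in probability, for every }T. \tag{4.3}$$

This $U$ is a function of $(Y,Z)$. It is continuous, because $\Gamma^r(Z)+D^r(Z)$ is. Passing to the limit in (2.5) shows that it solves (4.2).

*Step 3: convergence.* Fix $r$. On a bounded interval, $\Gamma^r(Z^n)$ is a finite linear combination of fixed $Y$-measurable paths. Its coefficients converge jointly with these paths, by Lemma 4.1. Hence

$$\Gamma^r(Z^n)\Rightarrow_Y\Gamma^r(Z)\qquad(n\to\infty). \tag{4.4}$$

The difference $U^n-\Gamma^r(Z^n)$ has input $N+D$, with $N=U^n_0+J^n+(1-\Pi_r)Z^n$ and $D=D^r(Z^n)$. For this input,

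$$\Theta=\|U^n_0\|_{-m}^2+\langle J^n\rangle_T+\langle A^n_T,g_r\rangle+\sup_{t\le T}\|D^r_t(Z^n)\|_{-m+2}^2 .$$

The last term is a functional of $(\langle Z^n,e_p\rangle)_{p\le r}$ that is continuous at continuous paths. So $\Theta$ converges in law to $\Theta_r$, by (I$_w$), Lemma 3.2, Theorem 3.3 and Lemma 4.1. By (2.6),

$$\limsup_{n\to\infty}P\Big(\sup_{t\le T}\|U^n_t-\Gamma^r_t(Z^n)\|_{-m}^2>\varepsilon\Big)\le\frac{K\lambda}\varepsilon+P(\Theta_r\ge\lambda). \tag{4.5}$$

As $\lambda>0$ is arbitrary, the left side tends to $0$ as $r\to\infty$.

Statements (4.3)–(4.5) are the three hypotheses of the approximation theorem for convergence in law [2, Theorem 3.2], applied to the pairs $(\Upsilon,U^n)$. Thus $U^n\Rightarrow_YU$. $\square$

We now recover the formulation of [6], which uses the spaces of [12]. Let $\psi$ be the convolution of $e^{-|x|}$ with a compactly supported mollifier. The space $\Phi$ consists of the functions $f$ for which $\psi f$ is a Schwartz function. Its completion for the squared norm

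$$\sum_{|\beta|\le\kappa}\int(1+|x|^2)^{2\kappa}\,|\partial^\beta(\psi f)|^2\,dx$$

is $\Phi_\kappa$, and $\Phi_{-\kappa}$ is the dual of $\Phi_\kappa$. Put $w_*=K(1+|x|^2)^{-m}/\psi$, with $K$ so large that $w_*\ge1$. Since $\psi$ is comparable to $e^{-|x|}$ and $|\partial^\beta\psi|\le K_\beta\psi$, the function $w_*$ is a weight, bounded by a multiple of $e^{|x|}$.

**Corollary 4.3.** *Assume (BD), and (I$_w$) with $w=w_*$. The latter holds if (I) holds and $\sup_n\mathbb E\langle V^n_0,e^{p|x|}\rangle<\infty$ for some $p>\max(2,1/\alpha)$. It also holds for independent samples from $\pi_0$ if $\langle\pi_0,e^{2|x|}\rangle<\infty$.*

*Then, for every $\kappa\ge m$, the sequence $U^n$ is tight in $D_{\Phi_{-\kappa}}[0,\infty)$ and converges in law to $U$. This $U$ is the unique adapted càdlàg $\Phi_{-m}$-valued process satisfying (4.2) for all $f\in\Phi$.*

*Proof.* The sufficient conditions are those of Lemma 2.3. By Leibniz' rule, $\Phi_m=E_m$ with equivalent norms. So $E_{-m}=\Phi_{-m}$, and this space embeds continuously in $\Phi_{-\kappa}$. By density, (4.2) extends to $f\in E_{m+2}$, and $\Phi\subset E_{m+2}$. Now apply Theorem 4.2. Tightness follows from convergence, since the path space is Polish. $\square$

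With $Z$ given by (4.1), this is the conclusion of Theorems 4.1 and 4.3 of [6]. The term $\langle U_0,f\rangle$ displayed there vanishes under (I).

*Remark 4.4.* Condition (I) alone cannot give a statement in $\Phi_{-\kappa}$. Take $d=1$ and sample the initial particles independently from a Cauchy law $\pi_0$. Then (I) holds, and $f(x)=x^2$ belongs to $\Phi$, but $\langle U^n_0,f\rangle=-\infty$.

It remains to pass to the optimal filter. We normalize $V^n$ by its total mass, as is done in the proof of [6, Theorem 4.8]. Put $d\nu_t=dY_t-\pi_th\,dt$ and $\tilde G_tf=Gf-f\,\pi_th$.

**Theorem 4.5.** *Assume (BD) and (I$_w$) for a weight with $1/w\in L^2$, for instance $w=w_*$. Then*

$$n^{\frac{1-\alpha}2}(\pi^n-\pi)\Rightarrow_Y\zeta:=\frac{U-\langle U,1\rangle\pi}{\langle V,1\rangle}\quad\text{in }D_{E_{-m}}[0,\infty).$$

*The limit is the unique continuous adapted $E_{-m}$-valued process with $\zeta_0=0$ such that, for $f\in E_{m+2}$,*

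$$\begin{aligned}d\langle\zeta_t,f\rangle={}&\big\langle\zeta_t,\,Lf-\langle\pi_t\tilde G_tf,h\rangle_H\big\rangle\,dt+\big\langle\zeta_t,\,\tilde G_tf-h\,\pi_tf\big\rangle\,d\nu_t\\&+\langle V_t,1\rangle^{-1}\big(d\langle Z_t,f\rangle-\pi_tf\;d\langle Z_t,1\rangle\big).\end{aligned} \tag{4.6}$$

*Proof.* Since $1/w\in L^2$, the constant $1$ belongs to every $E_k$. The process $\langle V,1\rangle$ is continuous and strictly positive, being the stochastic exponential of $\int\pi_sh\,dY_s$. The convergence now follows from Theorems 3.3 and 4.2 and the identity

$$n^{\frac{1-\alpha}2}(\pi^n-\pi)=\frac{U^n-\langle U^n,1\rangle\pi}{\langle V^n,1\rangle}.$$

By Itô's formula, $u$ solves (4.2) if and only if $y=u/\langle V,1\rangle$ satisfies $y_0=0$ and

$$d\langle y_t,f\rangle=\langle y_t,Lf\rangle\,dt+\langle y_t,\tilde G_tf\rangle\,d\nu_t+\langle V_t,1\rangle^{-1}d\langle Z_t,f\rangle. \tag{4.7}$$

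The same computation shows that $\pi$ satisfies (4.7) without the last term; this is the Kushner–Stratonovich equation [1]. Given a continuous adapted $E_{-m}$-valued process $\zeta'$, define $\ell$ by

$$\ell_0=0,\qquad d\ell_t=\langle\zeta'_t,h\rangle\,d\nu_t+\langle V_t,1\rangle^{-1}d\langle Z_t,1\rangle .$$

The product rule for $\ell_t\,\pi_tf$ shows that $\zeta'$ solves (4.6) if and only if $\zeta'+\ell\pi$ solves (4.7).

For $\zeta'=\zeta$, take $y=U/\langle V,1\rangle$ and $f=1$ in (4.7). This gives $\ell=\langle y,1\rangle$, so $\zeta+\ell\pi=y$, and $\zeta$ solves (4.6).

Conversely, let $\zeta'$ solve (4.6) with $\zeta'_0=0$. Uniqueness for (4.2) gives $\zeta'+\ell\pi=U/\langle V,1\rangle$. Taking $f=1$ in (4.6) gives $d\langle\zeta'_t,1\rangle=-\langle\zeta'_t,1\rangle\,\pi_th\,d\nu_t$, so $\langle\zeta',1\rangle=0$. Hence $\ell=\langle U,1\rangle/\langle V,1\rangle$ and $\zeta'=\zeta$. $\square$

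## References

1. Bain, A. and Crisan, D.: *Fundamentals of Stochastic Filtering.* Springer, New York, 2009.
2. Billingsley, P.: *Convergence of Probability Measures.* Second edition, Wiley, New York, 1999.
3. Cecchin, A. and Nikolaev, P.: Convergence rate for fluctuations of mean field interacting diffusion and application to 2D viscous vortex model and Coulomb potential. arXiv:2509.01266 (2025).
4. Crisan, D.: Exact rates of convergence for a branching particle approximation to the solution of the Zakai equation. *Ann. Probab.* **31** (2003) 693–718.
5. Crisan, D. and Li, K.: A central limit type theorem for Gaussian mixture approximations to the nonlinear filtering problem. arXiv:1401.6592 (2014).
6. Crisan, D. and Xiong, J.: A central limit type theorem for a class of particle filters. *Commun. Stoch. Anal.* **1**, no. 1 (2007) 103–122.
7. Eagleson, G. K.: Martingale convergence to mixtures of infinitely divisible laws. *Ann. Probab.* **3** (1975) 557–562.
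8. Fernandez, B. and Méléard, S.: A Hilbertian approach for fluctuations on the McKean–Vlasov model. *Stochastic Process. Appl.* **71** (1997) 33–53.
9. Gyöngy, I. and Krylov, N. V.: On stochastic equations with respect to semimartingales II. Itô formula in Banach spaces. *Stochastics* **6** (1982) 153–173. See also Theorem 2.1 of Gyöngy, I. and Šiška, D., arXiv:1609.01320.
10. Gyöngy, I. and Krylov, N. V.: On the splitting-up method and stochastic partial differential equations. *Ann. Probab.* **31** (2003) 564–591.
11. Jacod, J. and Shiryaev, A. N.: *Limit Theorems for Stochastic Processes.* Second edition, Springer, Berlin, 2003.
12. Kurtz, T. G. and Xiong, J.: A stochastic evolution equation arising from the fluctuations of a class of interacting particle systems. *Commun. Math. Sci.* **2** (2004) 325–358.
13. Lenglart, E.: Relation de domination entre deux processus. *Ann. Inst. H. Poincaré Sect. B* **13** (1977) 171–179.
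14. Nikolaev, P.: Fluctuation behaviour for interacting particle systems with common noise. arXiv:2504.05044 (2025).
15. Rozovskii, B. L.: *Stochastic Evolution Systems.* Kluwer, Dordrecht, 1990.
16. Xiong, J. and Zeng, Y.: A branching particle approximation to a filtering micromovement model of asset price. *Stat. Inference Stoch. Process.* **14** (2011) 111–140.
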